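\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\nE}{\overline{\mathcal{E}}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bth}{\bs{\theta}}
\newcommand{\hth}{\widehat{\bs{\theta}}}
\newcommand{\bJ}{\bs{J}}
\newcommand{\bM}{\bs{M}}
\newcommand{\bS}{\bs{\Sigma}}
\newcommand{\bO}{\bs{\Omega}}
\newcommand{\bW}{\bs{W}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bz}{\bs{\zeta}}
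\newcommand{\bxi}{\bs{\xi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{Optimal choice of the missing data for asymmetric\\
bifurcating autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which cells of a stable asymmetric bifurcating autoregressive process
(BAR) should be observed when only $N$ divisions can be recorded. The available
cells form an independent super-critical two-type Galton-Watson tree, a cell can
only be reached through its mother, and each choice may depend on earlier
measurements. For i.i.d.\ noise pairs with continuous positive marginal densities
and enough moments, and for a quadratic criterion involving the slopes, we find
the best asymptotic precision of weighted least squares on the set of
non-extinction. It is obtained by abandoning the cells whose value lies in an
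interval depending on their type, and these intervals make the observation
process exactly critical. A greedy design attains it, using the laws of the noise
and of the tree but not the autoregressive parameters. For Gaussian noise, this
procedure is locally asymptotically minimax among all designs and estimators.
When the noise has a tail index between $2$ and an explicit threshold, a greedy
design estimates the slopes at a rate faster than $\sqrt N$.
\end{abstract}

\section{Introduction}

A bifurcating autoregressive process (BAR) describes a quantitative
characteristic, such as the growth rate, along the genealogy of a dividing cell.
The model goes back to Cowan and Staudte \cite{CS}. Give label $1$ to the
ancestor and labels $2k$, $2k+1$ to the daughters of cell $k$. In the asymmetric
version, used by Guyon \cite{Guy} to analyze the experiments of \cite{SMPT} on
aging in \emph{Escherichia coli}, the characteristics satisfy
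\begin{equation}\label{bar}
X_{2k}=a+bX_k+\eps_{2k},\qquad X_{2k+1}=c+dX_k+\eps_{2k+1},
\end{equation}
and one wishes to estimate $\bth=(a,b,c,d)^\top$.

For complete trees, the asymptotic theory of least squares is due to Guyon
\cite{Guy} and to Bercu, de Saporta and G\'egout-Petit \cite{BSG}. Delmas and
Marsalle \cite{DM} allowed cells to die. De Saporta, G\'egout-Petit and Marsalle
\cite{SGM} then introduced an \emph{observation process}, a two-type
Galton-Watson process in which all descendants of a missing cell are missing.
They proved consistency and asymptotic normality when this process is
super-critical and independent of the BAR process. Later work on incomplete trees
covers asymmetry tests \cite{SGM2}, several genealogies \cite{SGM3}, random
coefficients \cite{SGM4} and deviation inequalities \cite{Bit}. In all these
papers the statistician has no influence on which data are missing.

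Yet a colony grows exponentially, and whoever can track only $N$ divisions
decides which lineages to drop. We ask what the best observation process is. The
obvious idea is to keep the cells with extreme values, since they carry most of
the information on $b$ and $d$. But dropping a cell also removes its descendants,
so a selection that is too severe runs out of cells. The worth of a cell must
therefore include that of its progeny.

We solve this problem for a stable process with i.i.d.\ noise pairs, under a
density assumption and a moment assumption. Whatever the design, any limiting
distribution $\mu$ of the tracked cells satisfies $\mu\le\mu K$, where $K$ is the
mean offspring kernel. A quadratic criterion involving the slopes has a unique
minimizer under this constraint. It corresponds to abandoning one interval of
values for each type, and the resulting branching process is critical. The best
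observation process thus has neither of the two properties assumed in \cite{SGM}.
When the laws of the noise and of the tree are known, a greedy design reaches the
optimum without knowing $\bth$. For Gaussian noise, no design and no estimator
does better in the local asymptotic minimax sense. In the symmetric Gaussian
case, the gain over observing whole generations is unbounded as $|b|\to1$.
Finally, the moment assumption reflects a real transition. For polynomial tails
of index between $2$ and an explicit exponent $\kappa$, selection improves the
rate of convergence itself.

To our knowledge this design problem has not been studied, but we borrow several
ideas. When the candidates are i.i.d.\ with law $\nu$ and a fixed fraction is
kept, the design measure is bounded by a multiple of $\nu$. The optimal measure
was characterized by Wynn \cite{Wyn} and Fedorov \cite{Fed}, and constructed
sequentially by Pronzato \cite{Pro} and Pronzato and Wang \cite{PW}. We use the
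same first-order condition. Our bound $\mu K$, however, depends on the design
itself, so a threshold on the directional derivative has to be replaced by a
threshold on the solution of a dynamic programming equation. Priority rules and
linear programming bounds are classical for branching bandits with finitely many
classes and additive rewards \cite{Wei,BPT}, and Aldous \cite{Ald} analyzed
greedy search in a branching random walk. Here the state space is unbounded, the
criterion is not additive and the kernel is unknown, and we do not use results
from these papers. Efficiency bounds over adaptive designs appear in \cite{Arm}
for independently sampled units. The martingale treatment of the estimator
follows \cite{BSG,SGM}.

Section~\ref{sec:model} presents the model and the designs. The estimator and the
main results are given in Section~\ref{sec:LS}. Sections~\ref{sec:mart} and
\ref{sec:LLN} contain the martingale properties and the laws of large numbers,
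and Section~\ref{sec:opt} deals with the optimization problem. The main results
are proved in Section~\ref{sec:proofs}, and two auxiliary proofs are left to the
appendices.

\section{Joint model}\label{sec:model}

\subsection{Bifurcating autoregressive processes}

The type of a cell is the parity of its label. Put $(a_0,b_0)=(a,b)$ and
$(a_1,b_1)=(c,d)$, so that \eqref{bar} reads $X_{2k+j}=a_j+b_jX_k+\eps_{2k+j}$.
The value $X_1$ is deterministic, and
\[
\beta=\max(|b|,|d|)<1 .
\]
\begin{description}
\item[(HN)] The pairs $\bs\eps_k=(\eps_{2k},\eps_{2k+1})^\top$ are i.i.d.\ and
centered, with covariance matrix
$\bs\Lambda=\left(\begin{smallmatrix}\sigma^2&\rho\\ \rho&\sigma^2\end{smallmatrix}\right)$,
$|\rho|<\sigma^2$. Their two coordinates have continuous positive densities
$\varphi_0$ and $\varphi_1$.
\end{description}

\subsection{Observation process}

Some cells are lost whatever the experimenter does. As in \cite{SGM}, let
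$\bz_k=(\zeta_k^0,\zeta_k^1)$, $k\ge1$, be independent random vectors in
$\{0,1\}^2$, with law $p^{(i)}$ when $k$ has type $i$. Set $\delta_1=1$ and
$\delta_{2k+j}=\delta_k\zeta_k^j$, and call $k$ \emph{available} if $\delta_k=1$.
Let $p_{ij}=\E[\zeta_k^j]$ for $k$ of type $i$, and $\bs P=(p_{ij})$.
\begin{description}
\item[(HO)] The entries of $\bs P$ are positive and its Perron eigenvalue $\pi$
is larger than $1$.
\item[(HI)] The sequences $(\bz_k)$ and $(\bs\eps_k)$ are independent.
\end{description}
The complete tree, for which $\pi=2$, is allowed. The event $\nE$ that infinitely
many cells are available has positive probability, and we write
$\Pp_{\nE}=\Pp(\,\cdot\,|\,\nE)$.

To \emph{follow} a measured cell $k$ is to record its division. This reveals
$\bz_k$, and $X_{2k+j}$ for each $j$ such that $\zeta_k^j=1$. The \emph{pool}
$\cR_t$ is the set of cells that are measured but not yet followed after $t$
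steps, with $\cR_0=\{1\}$. A \emph{design} is a rule which, as long as
$\cR_{t-1}\ne\emptyset$, selects a cell $k_t\in\cR_{t-1}$ to be followed at step
$t$. The choice is a measurable function of the data already revealed and of an
independent randomization. Every design runs forever on $\nE$ and stops outside
$\nE$, and $|\cR_t|\le t+1$. The sampling scheme of \cite{SGM} is the design that
follows all available cells, one generation after another.

Let $x_t=X_{k_t}$, let $i_t$ be the type of $k_t$, and let $s_t=(x_t,i_t)$, a
point of $S=\R\times\{0,1\}$. The empirical measure of the followed cells is
defined by
\[
\mu_N(u)=\frac1N\sum_{t=1}^Nu(s_t).
\]
Sums over $t$ are always restricted to the steps that take place.

\subsection{Mean kernel and moment assumption}

The mean offspring kernel $K=K_{\bth}$ acts on functions and measures on $S$ by
\[
Ku(x,i)=\sum_{j=0}^1p_{ij}\,\E\big[u(a_j+b_jx+\eps_{2+j},j)\big],
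\qquad \mu K(u)=\mu(Ku).
\]
For every finite measure $\mu\ne0$, the measure $\mu K$ has a positive density on
$S$.

There is a probability measure $\nu$ such that $\nu K=\pi\nu$. Indeed, let
$(z^0,z^1)$ be the left Perron vector of $\bs P$ with $z^0+z^1=1$. Let
$(j_l)_{l\ge0}$ be the Markov chain with this initial law which moves from $j$ to
$i$ with probability $z^ip_{ij}/(\pi z^j)$. Given the chain, draw independent
variables $\eps'_l$ with densities $\varphi_{j_l}$. Conditioning on $(j_0,j_1)$
shows that the law $\nu$ of
\[
\Big(\sum_{l\ge0}b_{j_0}\cdots b_{j_{l-1}}(a_{j_l}+\eps'_l),\ j_0\Big)
\]
has the required property. As $\beta<1$, it has as many moments as the noise.

For $q>0$, let $\pi_q$ be the spectral radius of
$\bs P_q=\bs P\,\mathrm{diag}(|b|^q,|d|^q)$, and set
\[
\kappa=\inf\{q>0:\ \pi_q<1\}.
\]
Since $\pi_{q+q'}\le\beta^{q'}\pi_q$, the number $\kappa$ is finite, $\pi_q<1$
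for $q>\kappa$, and $\pi_q>1$ for $0<q<\kappa$. If $|b|=|d|>0$, then
$\kappa=\log\pi/\log(1/|b|)$.
\begin{description}
\item[(HM)] $\E\|\bs\eps_1\|^{q_0}<\infty$ for some $q_0>\max(2,\kappa)$.
\end{description}
We call $q$ \emph{admissible} if $\max(2,\kappa)<q<q_0$ for such a $q_0$. For
given laws of the noise and of $(\bz_k)$, the parameters satisfying $\beta<1$ and
(HM) form an open set $\Theta$. For Gaussian noise, $\Theta=\{\beta<1\}$.

\section{Least-squares estimation}\label{sec:LS}

\subsection{Definition of the estimator}

We weight each division by the inverse covariance of its measured daughters. Set
\[
\bO(1,1)=\bs\Lambda^{-1},\qquad
\bO(\bz)=\sigma^{-2}\mathrm{diag}(\zeta^0,\zeta^1)\quad\text{for }\bz\ne(1,1).
\]
Write $\bx=(1,x)^\top$, $\bx_t=(1,x_t)^\top$ and
$\bs Y_t=(X_{2k_t},X_{2k_t+1})^\top$. The estimator is
\begin{equation}\label{est}
\hth_N=\bS_N^{-1}\sum_{t=1}^N\big(\bO(\bz_{k_t})\bs Y_t\big)\otimes\bx_t,
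\qquad
\bS_N=\sum_{t=1}^N\bO(\bz_{k_t})\otimes\bx_t\bx_t^\top,
\end{equation}
with $\hth_N=0$ if $\bS_N$ is singular. Unavailable daughters have weight zero.
For $\rho=0$ this is the estimator of \cite{SGM}, computed on the followed cells.

Let $\bO_i$ be the mean of $\bO(\bz)$ under $p^{(i)}$. It is positive definite by
(HO). For an admissible $q$, define
\[
\cD=\Big\{\mu\text{ probability on }S:\ \mu\le\mu K,\ \int|x|^qd\mu<\infty\Big\},
\qquad
\bJ(\mu)=\int\bO_i\otimes\bx\bx^\top\,d\mu(x,i).
\]
Lemma~\ref{lem:D} shows that $\cD$ does not depend on $q$ and that $\bJ$ is
positive definite on $\cD$. Errors are measured by
$\|\bs y\|_{\bW}^2=\bs y^\top\bW\bs y$.
\begin{description}
\item[(HW)] The matrix $\bW$ is positive semi-definite, and its range contains a
non-zero vector of the form $(0,w,0,w')^\top$.
\end{description}
This covers the total squared error on $\bth$, and the squared error on $b$, on
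$d$ or on $b-d$. For $\mu\in\cD$, set
\[
\Phi(\mu)=\tr\big(\bW\bJ(\mu)^{-1}\big),\qquad
f_\mu(x,i)=\tr\big(\bJ(\mu)^{-1}\bW\bJ(\mu)^{-1}(\bO_i\otimes\bx\bx^\top)\big),
\]
and let $\lambda=\inf_{\cD}\Phi$.

The measure $\nu$ belongs to $\cD$. The limiting matrices of
\cite[Proposition~4.2]{SGM} are $\int p_{ij}\bx\bx^\top d\nu$, $j=0,1$, and
$\int p^{(i)}(1,1)\bx\bx^\top d\nu$, as one checks by integrating $1$, $x$ and
$x^2$ in the equation $\nu K=\pi\nu$. So $\Phi(\nu)$ is the value of the
criterion when whole generations are observed.

\subsection{Main results}

Our first result holds for all designs. It shows that selecting cells never
destroys consistency.

\begin{Theorem}\label{th:all}
Assume \emph{(HN)}, \emph{(HO)}, \emph{(HI)} and \emph{(HM)}. For every design,
the following holds almost surely on $\nE$. The sequence $(\mu_N)$ is tight, its
limit points belong to $\cD$, and $\bS_N/N\to\bJ(\mu)$ along any subsequence on
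which $\mu_N\to\mu$. In particular,
\[
\liminf_{N\to\infty}N\tr(\bW\bS_N^{-1})\ge\lambda
\qquad\text{and}\qquad
\|\hth_N-\bth\|=O\Big(\frac{\log N}{\sqrt N}\Big).
\]
\end{Theorem}

Our second result describes the optimum.

\begin{Theorem}\label{th:opt}
Assume \emph{(HN)}, \emph{(HO)}, \emph{(HM)} and \emph{(HW)}. The criterion
$\Phi$ has a unique minimizer $\mu^*$ on $\cD$, and $\lambda<\Phi(\nu)$. The
equation
\begin{equation}\label{bellman}
g=f_{\mu^*}-\lambda+Kg^+
\end{equation}
has a unique solution $g=g_{\bth}$ which is convex in $x$ and $O(1+|x|^q)$ for an
admissible $q$. The sets $I_i=\{x:g(x,i)\le0\}$ are compact intervals, possibly
empty, and at least one has positive length. With $F=\{g>0\}$, the measure
$\mu^*$ is the only element of $\cD$ carried by $F$. Moreover, there is a
function $\psi>0$, $\psi=O(1+|x|^q)$, such that
\begin{equation}\label{critical}
\mu^*=\one_F\,(\mu^*K),\qquad \psi=K(\one_F\psi).
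\end{equation}
\end{Theorem}

Consider the observation process in which a cell of type $i$ is abandoned exactly
when its value lies in $I_i$. Its mean operator is $u\mapsto K(\one_Fu)$. By
\eqref{critical}, this operator has a positive eigenfunction and an eigenmeasure
for the eigenvalue $1$. This is the sense in which the optimal process is
critical.

One does not need to tune the intervals to this critical position, because it is
enough to rank the cells. Call a continuous function $\gamma$ on $S$ an
\emph{index} if $\gamma\to+\infty$ as $|x|\to\infty$ and, for some level $\ell$,
$\{\gamma>\ell\}=F$ and $\{\gamma=\ell\}$ is finite. We shall see that $g$ is an
index. Given functions $\widehat\gamma_t$ computed from the first $t$ steps, the
associated \emph{greedy design} takes for $k_{t+1}$ a cell of $\cR_t$ at which
$\widehat\gamma_t$ is largest. The \emph{plug-in design} is the greedy design
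with $\widehat\gamma_t=g_{\hth_t}$ if $\hth_t\in\Theta$, and
$\widehat\gamma_t=|x|$ otherwise. It uses the laws of the noise and of $(\bz_k)$,
but not $\bth$.

\begin{Theorem}\label{th:greedy}
Assume \emph{(HN)}, \emph{(HO)}, \emph{(HI)}, \emph{(HM)} and \emph{(HW)}.
Consider a greedy design for which $\widehat\gamma_t$ converges locally uniformly
to an index, almost surely on $\nE$. Then $\mu_N\to\mu^*$ almost surely on $\nE$,
and
\begin{equation}\label{clt}
\sqrt N(\hth_N-\bth)\xrightarrow{\ \mathcal L\ }\cN\big(0,\bJ(\mu^*)^{-1}\big)
\qquad\text{under }\Pp_{\nE}.
\end{equation}
This applies to the plug-in design, for every $\bth\in\Theta$.
\end{Theorem}

A greedy design may return to earlier generations, which is possible when the
cells are tracked on a recorded film. The optimum can also be reached in
chronological order, by a rule that depends on $\bth$.

\begin{Corollary}\label{cor:chrono}
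Under the same assumptions, for every $\eta>0$ there is a deterministic sequence
$\eta_n\to0$ with the following property. Go through the generations in order,
and follow a measured cell of generation $n$ if and only if $g>-\eta_n$ at this
cell. This rule runs forever with probability at least $\Pp(\nE)-\eta$, and
$\mu_N\to\mu^*$ almost surely when it does.
\end{Corollary}

For Gaussian noise, $\lambda$ is a bound for all estimators. For $A,B>0$, define
the local risk of a design and of an estimator $\widetilde{\bth}$ based on its
first $N$ steps by
\[
\mathrm{Risk}_N(A,B)=\sup_{\sqrt N\|\bth'-\bth\|\le B}
\E_{\bth'}\big[A\wedge N\|\widetilde{\bth}-\bth'\|_{\bW}^2\ \big|\ \nE\big].
\]

\begin{Theorem}\label{th:minimax}
Assume \emph{(HN)} with Gaussian pairs, \emph{(HO)}, \emph{(HI)} and \emph{(HW)}.
Then
\[
\lim_{A\to\infty}\ \lim_{B\to\infty}\ \liminf_{N\to\infty}\ \inf\ \mathrm{Risk}_N(A,B)=\lambda,
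\]
where the infimum is over all designs and all estimators. The plug-in design and
$\hth_N$ satisfy $\limsup_N\mathrm{Risk}_N(A,B)\le\lambda$ for all $A$ and $B$.
\end{Theorem}

Our last theorem shows that, when $\kappa>2$, the exponent $\kappa$ in (HM)
cannot be lowered.

\begin{Theorem}\label{th:heavy}
Assume \emph{(HN)}, \emph{(HO)} and \emph{(HI)}. Suppose that $2<\alpha<\kappa$
and that, for $j=0,1$, $y^\alpha\Pp(|\eps_{2+j}|>y)$ is bounded away from $0$ and
$\infty$ on $y\ge1$. Set $\chi=1/\alpha-1/\kappa$. For every design,
\begin{equation}\label{heavyup}
\sum_{t=1}^Nx_t^2\le N^{1+2\chi+o(1)}\qquad\text{a.s. on }\nE .
\end{equation}
For the design that always follows a cell of the pool with largest $|X_k|$,
equality holds in \eqref{heavyup}, and
\begin{equation}\label{heavyrate}
|\widehat b_N-b|+|\widehat d_N-d|\le N^{-1/2-\chi+o(1)}\qquad\text{a.s. on }\nE .
\end{equation}
\end{Theorem}

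This can happen under the eighth-moment assumption of \cite{SGM}. An example is
the complete tree with $b=d=0.95$, for which $\kappa\approx13.5$, and independent
Student noise with $9$ degrees of freedom.

\subsection{Results in the symmetric case}

The gain due to selection is the ratio $G=\Phi(\nu)/\lambda$. We evaluate it for
the contrast $b-d$ under the null hypothesis of symmetry.

\begin{Proposition}\label{prop:sym}
Under the assumptions of Theorem~\ref{th:minimax}, suppose that $(a,b)=(c,d)$,
$p^{(0)}=p^{(1)}$ and $\bW=\bs w\bs w^\top$ with $\bs w=(0,1,0,-1)^\top$. Then
$|x-m|$ is an index, where $m=a/(1-b)$. If $b=0$, then
$G=\E[Z^2\,|\,|Z|>\tau]$, where $Z$ is standard normal and $\Pp(|Z|>\tau)=1/\pi$.
As $|b|\to1$,
\[
G\sim\frac{8\log\pi}{1-b^2}.
\]
\end{Proposition}

In this case it is optimal to follow the cell that is farthest from the
stationary mean. On the complete tree, $G\approx1.86$ already for $b=0$. The
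proof is in Appendix~\ref{app:sym}.

\section{Martingale approach}\label{sec:mart}

From now on (HN), (HO) and (HI) are in force, and $C$ denotes a finite constant
that may change from line to line.

\subsection{Martingale property}

Let $\cG_t$ be generated by the randomization and by
$(k_n,\bz_{k_n},\bs\eps_{k_n})$, $n\le t$. The event that $k_1,\dots,k_t$ take
given values depends only on the randomization and on the variables attached to
the first $t-1$ of these cells. Hence, given $\cG_{t-1}$, the variables
$\bz_{k_t}$ and $\bs\eps_{k_t}$ are independent, with laws $p^{(i_t)}$ and that
of $\bs\eps_1$. In particular $(\bs\eps_{k_t})$ is an i.i.d.\ sequence, once it is
extended by independent pairs if the design stops.

When $\bS_N$ is invertible, \eqref{bar} and \eqref{est} give
\begin{equation}\label{diff}
\hth_N-\bth=\bS_N^{-1}\bM_N,\qquad
\bM_N=\sum_{t=1}^N\big(\bO(\bz_{k_t})\bs\eps_{k_t}\big)\otimes\bx_t .
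\end{equation}
As $\bO(\bz)\bs\Lambda\bO(\bz)=\bO(\bz)$, the process $(\bM_N)$ is a square
integrable martingale with increasing process
$\langle\bM\rangle_N=N\bJ(\mu_N)$.

For a function $u$ on $S$, let $Z_t(u)=\sum_j\zeta_{k_t}^ju(X_{2k_t+j},j)$, and
let $N\varrho_N(u)$ be the sum of $u$ over the states of the cells of $\cR_N$.
Each measured cell is either followed or in the pool, so
\begin{equation}\label{balance}
N\mu_N(u)+N\varrho_N(u)=u(s_1)+\sum_{t=1}^NZ_t(u),\qquad
\E[Z_t(u)\,|\,\cG_{t-1}]=Ku(s_t).
\end{equation}

\subsection{Martingale convergence results}

We use two classical theorems. By \cite[Theorem~1.3.15]{Duf}, a locally square
integrable real martingale $(D_N)$ satisfies
\begin{equation}\label{slln}
D_N=O\Big(1+\langle D\rangle_N^{1/2}\log(2+\langle D\rangle_N)\Big)\qquad\text{a.s.}
\end{equation}
Next, let $(D_N)$ be square integrable. Suppose that $\langle D\rangle_N/N$
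converges in probability to a finite random variable $H$, and that
$N^{-q/2}\sum_{t\le N}\E[|D_t-D_{t-1}|^q\,|\,\cG_{t-1}]\to0$ in probability for
some $q>2$. Then $D_N/\sqrt N$ converges stably to a centered mixed normal law
with variance $H$ \cite[Corollary~3.1]{HH}.

\section{Laws of large numbers}\label{sec:LLN}

\subsection{Preliminary results}

\begin{Lemma}\label{lem:lyap}
Let $q>\max(2,\kappa)$. There are $v_0,v_1\ge1$, $w_0,w_1>0$ and $r<1$ such that
$V_q(x,i)=v_i(1+|x|^q)$ satisfies, for all $x,e\in\R$,
\begin{equation}\label{lyap0}
V_q(a_j+b_jx+e,j)\le w_j|x|^q+C(1+|e|^q),\qquad \sum_jp_{ij}w_j\le rv_i .
\end{equation}
If $q$ is admissible, one can choose $r<1$ and $R$ such that in addition
\begin{equation}\label{lyap}
KV_q\le rV_q+C\one_{\{|x|\le R\}} .
\end{equation}
The same constants work on a neighborhood of $\bth$.
\end{Lemma}

\begin{proof}
Take $r_0\in(\pi_q,1)$ and $\bs v=\sum_{l\ge0}(\bs P_q/r_0)^l(1,1)^\top$, so that
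$\bs P_q\bs v\le r_0\bs v$. Then \eqref{lyap0} holds with
$w_j=v_j(|b_j|^q+\eta)$ and $\eta>0$ small. Taking expectations gives
$KV_q\le rV_q+C$, and \eqref{lyap} follows after increasing $r$. The margin
$\eta$ makes the bounds locally uniform in $\bth$.
\end{proof}

Under (HM), we fix an admissible $q$ and write $V=V_q$. Let $(u_l)$ be a sequence
of non-negative continuous functions with compact support on $S$, dense among
such functions for the uniform norm.

\begin{Lemma}\label{lem:D}
Assume \emph{(HM)}.
\begin{itemize}
\item[(i)] The set $\cD$ does not depend on $q$, and $\sup_{\mu\in\cD}\mu(V)$ is
bounded on a neighborhood of $\bth$.
\item[(ii)] Let $\bth_n\to\bth$, and let $\mu^{(n)}$ be probability measures with
$\sup_n\mu^{(n)}(V)<\infty$ and $\liminf_n\mu^{(n)}(K_{\bth_n}u_l-u_l)\ge0$ for
all $l$. Then $(\mu^{(n)})$ is tight, each limit point $\mu$ is in $\cD$, and
$\bJ(\mu^{(n)})\to\bJ(\mu)$ along the corresponding subsequence.
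\item[(iii)] The set $\cD$ is convex and weakly compact, and $\bJ$ is continuous
and positive definite on $\cD$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Let $\mu\le\mu K$ with $\mu(V_q)<\infty$, and let $q'$ be admissible. By
\eqref{lyap}, the function $U_A=\min(V_{q'},AV_q)$ satisfies $KU_A\le rU_A+C$,
with $r<1$ and $C$ independent of $A$. Hence $\mu(U_A)\le r\mu(U_A)+C$. Letting
$A\to\infty$ gives $\mu(V_{q'})\le C/(1-r)$.

(ii) The moment bound gives tightness, $\mu(V)<\infty$ and, as $q>2$, the
convergence of $\bJ$. The functions $K_{\bth_n}u_l$ converge boundedly and
locally uniformly to the continuous function $Ku_l$. So $\mu(u_l)\le\mu K(u_l)$
for all $l$, that is, $\mu\le\mu K$.

(iii) Convexity is clear, and compactness and continuity follow from (i) and
(ii). If $\omega_*>0$ is the smallest eigenvalue of $\bO_0$ and $\bO_1$, then
\begin{equation}\label{Jlow}
\bJ(\mu)\ge\omega_*\,\mathrm I_2\otimes\int\bx\bx^\top d\mu .
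\end{equation}
The right-hand side is positive definite because $\mu\le\mu K$ has a density.
\end{proof}

\subsection{Laws of large numbers for the followed cells}

Set $e_t=1+\|\bs\eps_{k_t}\|$ and $e_N^*=\max_{t\le N}e_t$. Iterating \eqref{bar}
shows that every cell measured in the first $N$ steps satisfies
\begin{equation}\label{maxX}
|X_k|\le Ce_N^*.
\end{equation}
If the noise has a moment of order $q'$, then $\sum_{t\le N}e_t^{q'}=O(N)$ and so
$e_N^*=O(N^{1/q'})$ a.s. The next lemma does not need (HM).

\begin{Lemma}\label{lem:moment}
For every $q>\max(2,\kappa)$ and every design,
\[
\sum_{t=1}^NV_q(s_t)=O\Big(\sum_{t=1}^Ne_t^q+(e_N^*)^q\log^2N\Big)\qquad\text{a.s.}
\]
\end{Lemma}

\begin{proof}
Call $A_N$ the left-hand side. By \eqref{balance} and \eqref{lyap0},
\[
A_N\le rA_N+D_N+C\sum_{t=1}^Ne_t^q,\qquad
D_N=\sum_{t=1}^N\sum_j(\zeta_{k_t}^j-p_{i_tj})w_j|x_t|^q .
\]
The process $(D_N)$ is a locally square integrable martingale. By \eqref{maxX},
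$\langle D\rangle_N\le C(e_N^*)^qA_N$, which grows at most polynomially. Thus
\eqref{slln} gives $D_N=O((e_N^*)^{q/2}A_N^{1/2}\log N)$, and the result follows
since $r<1$.
\end{proof}

\begin{Proposition}\label{prop:lln}
Assume \emph{(HM)}. For every design, almost surely, $\mu_N(V)$ is bounded,
\begin{equation}\label{lln1}
\mu_N(u)+\varrho_N(u)-\mu_N(Ku)\to0
\end{equation}
for all continuous $u$ with compact support, and
\begin{equation}\label{lln2}
\bS_N/N-\bJ(\mu_N)\to0 .
\end{equation}
\end{Proposition}

\begin{proof}
The first claim follows from Lemma~\ref{lem:moment}, as $e_N^*=O(N^{1/q_0})$ with
$q_0>q$. By \eqref{balance}, $N$ times the left-hand side of \eqref{lln1} is a
martingale with bounded increments. This gives \eqref{lln1} for each $u_l$. It
extends to all $u$ because $\mu_N$, $\varrho_N$ and $\mu_NK$ have mass at most
$2$. Finally,
\begin{equation}\label{SminusJ}
\bS_N-N\bJ(\mu_N)=\sum_{t=1}^N\big(\bO(\bz_{k_t})-\bO_{i_t}\big)\otimes\bx_t\bx_t^\top .
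\end{equation}
For $A\ge1$, the terms with $|x_t|\le A$ form a martingale with bounded
increments. The sum of the other terms has norm at most $CA^{2-q}N\mu_N(V)$. Let
$N$ and then $A$ tend to infinity.
\end{proof}

For the minimax bound, the design and the parameter must be allowed to vary with
$N$.

\begin{Proposition}\label{prop:unif}
Assume \emph{(HM)}. Let $\bth_N\to\bth$ and choose any design for each $N$. Under
$\Pp_{\bth_N}(\,\cdot\,|\,\nE)$, the distance from $\bS_N/N$ to $\bJ(\cD)$ tends
to $0$ in probability.
\end{Proposition}

\begin{proof}
Only the first $N$ generations can be followed in $N$ steps, so $\E\mu_N(V)$ is
finite. Taking expectations in \eqref{balance} and using \eqref{lyap} gives
$\E\mu_N(V)\le C$, uniformly in the design and in large $N$. A martingale with
bounded increments is $O(\sqrt N)$ in $L^2$. The previous proof therefore gives
\eqref{lln1}, with $K_{\bth_N}$, and \eqref{lln2} in $L^1$. These facts remain
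true given $\nE$, whose probability is positive and fixed.

Fix $B,\eta>0$. By Lemma~\ref{lem:D}(ii) and a contradiction argument, there is
an integer $n$ with the following property. If $\|\bth'-\bth\|\le1/n$ and a
probability $\mu$ satisfies $\mu(V)\le B$ and $\mu(K_{\bth'}u_l-u_l)\ge-1/n$ for
$l\le n$, then $\bJ(\mu)$ is within $\eta$ of $\bJ(\cD)$. The pair
$(\bth_N,\mu_N)$ meets these conditions with conditional probability at least
$1-C/B-o(1)$, and $B$ is arbitrary.
\end{proof}

\section{The optimization problem}\label{sec:opt}

In this section we assume (HM) and (HW). Let $\cB$ be the Banach space of Borel
functions on $S$ with finite norm $\sup|u|/V$. For $\mu\in\cD$, we say that $g$
is a \emph{solution at $\mu$} if $g\in\cB$, $g$ is convex in $x$, and
\[
g=f_\mu-\Phi(\mu)+Kg^+ .
\]
We show that a solution at $\mu$ exists if and only if $\mu$ minimizes $\Phi$.

\subsection{Optimality conditions}

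\begin{Lemma}\label{lem:foc}
Let $\mu\in\cD$. Each $f_\mu(\cdot,i)$ is a non-negative quadratic polynomial
with positive leading coefficient, and
\begin{equation}\label{convex}
\Phi(\mu')-\Phi(\mu)\ge\Phi(\mu)-\mu'(f_\mu),\qquad\mu'\in\cD .
\end{equation}
The measure $\mu$ is a minimizer if and only if $\mu'(f_\mu)\le\Phi(\mu)$ for all
$\mu'\in\cD$.
\end{Lemma}

\begin{proof}
The function $\Phi$ is convex, and the right-hand side of \eqref{convex} is its
derivative at $\mu$ in the direction $\mu'-\mu$. This proves the last two claims.

The matrix $\bs G=\bJ(\mu)^{-1}\bW\bJ(\mu)^{-1}$ is positive semi-definite, so
$f_\mu\ge0$. The coefficient of $x^2$ is $\tr(\bs G'\bO_i)$, where $\bs G'$ is
formed by rows and columns $2$ and $4$ of $\bs G$. Suppose that it vanishes. Then
$\bs G'=0$, so $\bs G\bs w=0$ for the vector $\bs w=\bW\bs y$ given by (HW).
Hence $\bs w^\top\bJ(\mu)^{-1}\bs w=\bs y^\top\bW\bJ(\mu)^{-1}\bs w=0$, which is
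impossible.
\end{proof}

\begin{Lemma}\label{lem:verif}
Let $g$ be a solution at $\mu$. Then $g$ is strictly convex in $x$ and tends to
$+\infty$ as $|x|\to\infty$. The measure $\mu$ is a minimizer, and every
minimizer $\mu'$ satisfies $\mu'=\one_{\{g>0\}}(\mu'K)$.
\end{Lemma}

\begin{proof}
The kernel $K$ preserves convexity in $x$, because \eqref{bar} is affine. So
$Kg^+$ is convex and non-negative, and the first claim follows from
Lemma~\ref{lem:foc}. Integrating the equation against $\mu'\in\cD$ gives
\begin{equation}\label{slack}
\Phi(\mu)-\mu'(f_\mu)=(\mu'K-\mu')(g^+)+\mu'(g^-).
\end{equation}
Both terms on the right are non-negative, so $\mu$ is a minimizer. If $\mu'$ is
also a minimizer, \eqref{convex} forces both terms to vanish. Thus $\mu'=\mu'K$
on $\{g>0\}$ and $\mu'(g<0)=0$. The set $\{g=0\}$ is finite, hence
$\mu'$-negligible.
\end{proof}

\subsection{Construction of the index}

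There is no discounting and $K$ has the eigenvalue $\pi>1$, so the usual
iteration is not a contraction. We bound it by using the surplus
$\nu K-\nu=(\pi-1)\nu$ to start new lineages.

\begin{Proposition}\label{prop:exist}
If $\mu$ is a minimizer, there is a solution $g$ at $\mu$ with $g^+\le AV$. The
constant $A$ can be chosen uniformly on a neighborhood of $\bth$.
\end{Proposition}

\begin{proof}
Write $f=f_\mu$. Set $h_0=0$, $g_l=f-\lambda+Kh_{l-1}$ and $h_l=g_l^+$. The $h_l$
belong to $\cB$, are convex in $x$ and increase with $l$. Fix $n\ge1$ and define
measures by
\[
\omega_n=(\pi-1)\one_{\{g_n>0\}}\nu,\qquad
\omega_{l-1}=\one_{\{g_{l-1}>0\}}(\omega_lK)\quad(2\le l\le n),\qquad\omega_0=0.
\]
For $1\le l\le n$,
\[
\omega_l(f-\lambda)=\omega_l(g_l)-\omega_lK(h_{l-1})=\omega_l(h_l)-\omega_{l-1}(h_{l-1}),
\]
so that $\sum_l\omega_l(f-\lambda)=(\pi-1)\nu(h_n)$. The measure
$\omega=\nu+\sum_l\omega_l$ integrates $V$ and satisfies
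\[
\omega K\ge\pi\nu+\sum_{l=2}^n\omega_lK\ge\nu+\omega_n+\sum_{l=1}^{n-1}\omega_l=\omega .
\]
After normalization it belongs to $\cD$, and Lemma~\ref{lem:foc} gives
$\omega(f-\lambda)\le0$. Therefore
\begin{equation}\label{nuh}
(\pi-1)\nu(h_n)\le\lambda-\nu(f)\le\lambda .
\end{equation}

Take $R$ and $r$ from \eqref{lyap}. By Lemma~\ref{lem:D}(i), $\nu$ gives mass at
least $1/2$ to a fixed compact set. As the $\varphi_j$ are continuous and
positive, the density of $\nu=\pi^{-1}\nu K$ is bounded below on
$\{|x|\le R+1\}$. By convexity, $h_n(x,i)\le\frac12\int_{x-1}^{x+1}h_n(y,i)\,dy$.
So \eqref{nuh} gives $h_n\le A_0$ on $\{|x|\le R\}$, with $A_0$ independent of
$n$.

Choose $A\ge A_0$ such that $f\le(1-r)AV$. If $h_{n-1}\le AV$, then
$h_n\le f+rAV\le AV$ on $\{|x|>R\}$. By induction, $h_n\le AV$ everywhere. The
increasing limit $g$ of the $g_n$ is the required solution.

By Lemma~\ref{lem:D}, $\bJ^{-1}$ is bounded on $\cD$ uniformly near $\bth$. The
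same is then true of $\lambda$ and of the coefficients of $f$. All the other
constants above are locally uniform as well.
\end{proof}

\subsection{The critical operator}

\begin{Lemma}\label{lem:L}
Let $g$ be a solution at $\mu$, let $F=\{g>0\}$ and $Lu=K(\one_Fu)$. The equation
$u=Lu$ has a non-zero solution in $\cB$. Every such solution is everywhere
positive or everywhere negative.
\end{Lemma}

\begin{proof}
Write $L=\one_{\{|x|\le R\}}L+\one_{\{|x|>R\}}L$. By \eqref{lyap}, the second
operator has norm at most $r<1$ on $\cB$. By Scheff\'e's lemma, the map
$x\mapsto V(\cdot,j)\varphi_j(\cdot-a_j-b_jx)$ is continuous from $\R$ to
$L^1(\R)$. So $L$ maps the unit ball of $\cB$ to a family that is bounded and
equicontinuous on $\{|x|\le R\}$, and the first operator is compact. Hence
$\mathrm{Id}-L$ is a Fredholm operator of index zero. By Lemma~\ref{lem:verif},
$\mu(u-Lu)=0$ for all $u\in\cB$. Thus $\mathrm{Id}-L$ is not surjective, and so
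it is not injective.

Let $u=Lu$ with $u\ne0$. Then $|u|\le L|u|$, and both sides have the same
$\mu$-integral. So $|Lu(s)|=L|u|(s)$ at some point $s$. As $K(s,\cdot)$ has a
positive density, $u$ has a constant sign almost everywhere on $F$. It is not
almost everywhere zero on $F$, since $Lu\ne0$. Therefore $u=Lu$ has this sign
strictly at every point.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Strong consistency}

\begin{proof}[Proof of Theorem~\ref{th:all}]
On $\nE$, the $\mu_N$ are probability measures. As $\varrho_N\ge0$,
Proposition~\ref{prop:lln} shows that they satisfy the hypotheses of
Lemma~\ref{lem:D}(ii) almost surely. Together with \eqref{lln2}, this proves the
statements on limit points and the bound by $\lambda$. Since $\bJ(\cD)$ is a
compact set of positive definite matrices, $\bS_N^{-1}=O(1/N)$. Moreover
$\langle\bM\rangle_N=O(N)$, so $\bM_N=O(\sqrt N\log N)$ by \eqref{slln}. We
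conclude with \eqref{diff}.
\end{proof}

\subsection{The optimal observation process}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
A minimizer $\mu^*$ exists by Lemma~\ref{lem:D}. Proposition~\ref{prop:exist}
gives a solution $g$ at $\mu^*$, and Lemmas~\ref{lem:verif} and \ref{lem:L} give
\eqref{critical}. As $g$ is strictly convex and tends to $+\infty$, the $I_i$ are
compact intervals and $g$ is an index. If both intervals had length zero, we
would have $\mu^*=\mu^*K$. Integrating the right Perron vector of $\bs P$, viewed
as a function of the type, would give $\pi=1$.

Let $\mu\in\cD$ be carried by $F$. The non-negative measure $\one_F(\mu K)-\mu$
gives $\psi$ the integral $\mu(L\psi)-\mu(\psi)=0$, so it vanishes. The signed
measure $\Delta=\mu-\mu^*$ thus satisfies $\Delta=\one_F(\Delta K)$. Suppose that
$\Delta\ne0$. Its total mass is zero, so $\Delta^+$ and $\Delta^-$ are both
non-zero, and $\Delta^+K$ and $\Delta^-K$ both have positive densities.
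Consequently
\[
|\Delta|(\psi)=|\Delta K|(\one_F\psi)<(|\Delta|K)(\one_F\psi)=|\Delta|(\psi),
\]
which is absurd. So $\mu^*$ is the only element of $\cD$ carried by $F$. By
Lemma~\ref{lem:verif} it is the only minimizer. The measure $\nu$ has a positive
density, so it is not carried by $F$ and $\Phi(\nu)>\lambda$.

Let $g'$ be another solution at $\mu^*$; we work with the larger of the two
exponents $q$. By Lemma~\ref{lem:verif},
$\one_{\{g'>0\}}(\mu^*K)=\one_F(\mu^*K)$, so $\{g'>0\}$ and $F$ differ by a null
set. Hence $g-g'=L(g-g')$. Both $g$ and $g'$ vanish at the endpoints of an
interval $I_i$ of positive length. Lemma~\ref{lem:L} then gives $g=g'$.
\end{proof}

\subsection{Greedy designs and asymptotic normality}

\begin{proof}[Proof of Theorem~\ref{th:greedy}, first step]
Let $\gamma$ be the limiting index and $\ell$ its level. We argue pathwise on
$\nE$, outside the null sets of Theorem~\ref{th:all}, of
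Proposition~\ref{prop:lln} and of the convergence of $\widehat\gamma_t$. We claim
that
\begin{equation}\label{level}
\liminf_{t\to\infty}\gamma(s_t)\ge\ell .
\end{equation}
Otherwise there are $\eta>0$ and a subsequence along which
$\gamma(s_{N+1})\le\ell-\eta$ and $\mu_N\to\mu\in\cD$. These points $s_{N+1}$
stay in a compact set. Let $u$ be continuous, with compact support in the open
set $O=\{\gamma>\ell-\eta\}$. For large $N$ in the subsequence,
$\widehat\gamma_N>\widehat\gamma_N(s_{N+1})$ on the support of $u$. As the design
is greedy, no cell of $\cR_N$ lies in this support, so $\varrho_N(u)=0$. By
\eqref{lln1}, $\mu=\mu K$ on $O$. Since $F\subset O$,
\[
\mu(\one_F\psi)=\mu K(\one_F\psi)=\mu(\psi)<\infty,
\]
and therefore $\mu(S\setminus F)=0$. But $\gamma=\ell$ at the endpoints of an
interval $I_i$ of positive length, so $O\setminus F$ has positive Lebesgue
measure. Hence $\mu(O\setminus F)=\mu K(O\setminus F)>0$. This contradiction
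proves \eqref{level}.

By \eqref{level}, no limit point of $(\mu_N)$ charges the open set
$\{\gamma<\ell\}$. Limit points belong to $\cD$, so they do not charge the finite
set $\{\gamma=\ell\}$ either. They are carried by $F$, and Theorem~\ref{th:opt}
gives $\mu_N\to\mu^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:greedy}, second step]
We now know that $\langle\bM\rangle_N/N$ and $\bS_N/N$ converge almost surely to
$\bJ(\mu^*)\one_{\nE}$. Moreover,
\[
N^{-q/2}\sum_{t=1}^N\E\big[\|\bM_t-\bM_{t-1}\|^q\,\big|\,\cG_{t-1}\big]
\le CN^{1-q/2}\mu_N(V)\to0\qquad\text{a.s.}
\]
We apply the stable central limit theorem to the linear combinations of the
entries of $\bM_N$. It gives
\begin{equation}\label{cltM}
\bM_N/\sqrt N\xrightarrow{\ \mathcal L\ }\cN(0,\bJ(\mu^*))\qquad\text{under }\Pp_{\nE},
\end{equation}
and \eqref{clt} follows from \eqref{diff}. For the plug-in design,
Theorem~\ref{th:all} gives $\hth_t\to\bth$ almost surely on $\nE$. Then
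$\widehat\gamma_t\to g_{\bth}$ locally uniformly, by Lemma~\ref{lem:cont} in
Appendix~\ref{app:cont}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chrono}]
Run the greedy design with $\widehat\gamma_t=g$. The variables
$\sup_{t>n}g^-(s_t)$ are bounded by $\lambda$, and tend to $0$ almost surely on
$\nE$ by \eqref{level}. Egorov's theorem gives a subset of $\nE$, of probability
at least $\Pp(\nE)-\eta$, and a sequence $\eta_n\to0$ such that
$\sup_{t>n}g^-(s_t)<\eta_n$ on this subset for all $n\ge0$. A cell of generation
$n$ can only be followed at a step $t>n$. On this subset, the chronological rule
therefore follows every cell that the greedy design follows, and it runs forever.

Extend the rule to a design by continuing arbitrarily if it stops. When it does
not stop, the generation of $k_t$ tends to infinity and \eqref{level} holds with
$\gamma=g$, $\ell=0$. We conclude as in the first step above.
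\end{proof}

\subsection{The minimax bound}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
We work conditionally on $\nE$. We let the estimator, but not the design, also
see the whole sequence $(\bz_k)$, whose law does not depend on the parameter.
Given this sequence and the randomization, each new measurement is conditionally
Gaussian, with a mean that is linear in the parameter. For any design, the
likelihood ratio of $\bth+\bxi/\sqrt N$ to $\bth$ after $N$ steps is therefore
\begin{equation}\label{lik}
\exp\Big(\frac{\bxi^\top\bM_N}{\sqrt N}-\frac{\bxi^\top\bS_N\bxi}{2N}\Big),
\end{equation}
where $\bM_N$ is computed from the residuals at $\bth$.

Let $\Psi_A(\bs\Gamma)=\E[A\wedge\|\bs Z\|_{\bW}^2]$ for
$\bs Z\sim\cN(0,\bs\Gamma)$. Give $\bxi$ the prior law
$\cN(0,\tau^2\mathrm I_4)$; the model makes sense for every parameter in $\R^4$.
By \eqref{lik}, the posterior law is Gaussian with covariance
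$\bs\Gamma_N=(\bS_N/N+\tau^{-2}\mathrm I_4)^{-1}$. The loss has symmetric convex
sublevel sets, so by Anderson's lemma \cite[Lemma~8.5]{vdV} the posterior mean
minimizes the posterior risk. Every estimator thus has Bayes risk at least
$\E\Psi_A(\bs\Gamma_N)$. Its local risk is at least its Bayes risk minus
$A\,\Pp(\|\bxi\|>B)$.

Take any sequence of designs and estimators. We apply
Proposition~\ref{prop:unif} for each fixed $\bxi$, and then Fatou's lemma, to
obtain
\[
\liminf_N\mathrm{Risk}_N(A,B)\ge
\min_{\mu\in\cD}\Psi_A\big((\bJ(\mu)+\tau^{-2}\mathrm I_4)^{-1}\big)-A\,\Pp(\|\bxi\|>B).
\]
The right-hand side does not depend on the sequence. Let $B$, $\tau$ and $A$ tend
to infinity in this order. As $\bJ(\cD)$ is a compact set of positive definite
matrices, the right-hand side tends to $\min_{\cD}\Phi=\lambda$.

For the plug-in design, \eqref{cltM} and \eqref{lik} show that the model is
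locally asymptotically normal with information $\bJ(\mu^*)$. In addition,
$\sqrt N(\hth_N-\bth)-\bJ(\mu^*)^{-1}\bM_N/\sqrt N\to0$ in probability. Let
$(\bxi_N)$ converge and $\bth_N=\bth+\bxi_N/\sqrt N$. By Le Cam's third lemma
\cite[Example~6.7]{vdV}, $\sqrt N(\hth_N-\bth_N)$ converges in law to
$\cN(0,\bJ(\mu^*)^{-1})$ under $\bth_N$. The loss is bounded and continuous, so
$\mathrm{Risk}_N(A,B)\to\Psi_A(\bJ(\mu^*)^{-1})\le\lambda$.
\end{proof}

\subsection{Heavy-tailed noise}

\begin{proof}[Proof of Theorem~\ref{th:heavy}, first step]
Let $q>\kappa$ and $2<\alpha'<\alpha$. Then
$\sum_{t\le N}e_t^q\le(\sum_{t\le N}e_t^{\alpha'})^{q/\alpha'}=O(N^{q/\alpha'})$
almost surely. Lemma~\ref{lem:moment} and H\"older's inequality give
\[
\sum_{t=1}^Nx_t^2\le N^{1-2/q}\Big(\sum_{t=1}^N|x_t|^q\Big)^{2/q}
\le N^{1-2/q+2/\alpha'+o(1)} .
\]
Letting $q\downarrow\kappa$ and $\alpha'\uparrow\alpha$ proves \eqref{heavyup}.
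\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:heavy}, second step]
We show that no design can exhaust the large cells:
\begin{equation}\label{poolmax}
\max_{k\in\cR_N}|X_k|\ge N^{\chi-o(1)}\qquad\text{a.s. on }\nE .
\end{equation}
Fix $q\in(\alpha,\kappa)$ and $\eta\in(0,1/\alpha)$. If $bd=0$, then
$\pi_{q'}\le\beta^{q'}$ for all $q'>0$ and $\kappa=0$. So $bd\ne0$, and $\bs P_q$
has a positive right eigenvector $(v_0,v_1)^\top$ for the eigenvalue $\pi_q>1$.
Set
\[
y=N^{1/\alpha-\eta},\qquad H(x,i)=v_i\min(|x|,y)^q .
\]
There are constants $r_1>1$, $c_1>0$ and $C$, independent of $y\ge1$, such that
\begin{equation}\label{KH}
KH\ge r_1H-C,\qquad KH\ge c_1y^{q-\alpha}.
\end{equation}
For the first bound, note that on $\{|\eps_{2+j}|\le B\}$,
\[
\min(|a_j+b_jx+\eps_{2+j}|,y)\ge\big(|b_j|\min(|x|,y)-|a_j|-B\big)^+ .
\]
For any $\eta'>0$, the $q$-th power of the right-hand side is at least
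$(1-\eta')|b_j|^q\min(|x|,y)^q-C$. It remains to take $B$ large and $\eta'$
small. For the second bound, put $x'=a_j+b_jx$. The probability that
$|x'+\eps_{2+j}|\ge y$ is at least $\Pp(|\eps_{2+j}|>2y)$ if $|x'|\le y$. It is
at least $\min(\Pp(\eps_{2+j}>0),\Pp(\eps_{2+j}<0))$ otherwise.

Let $T=\sum_{t\le N}KH(s_t)$, $B_N=(v_0+v_1)y^q$ and $\vartheta=(1-1/r_1)/2$. As
$0\le Z_t(H)\le B_N$, convexity of the exponential gives
\[
\E\big[e^{-\vartheta Z_t(H)/B_N}\,\big|\,\cG_{t-1}\big]
\le\exp\big(-(1-e^{-\vartheta})KH(s_t)/B_N\big).
\]
We apply Markov's inequality to the associated supermartingale and use
$1-e^{-\vartheta}\ge\vartheta(1-\vartheta)$. With probability at least
$1-N^{-2}$,
\[
\sum_{t=1}^NZ_t(H)\ge(1-\vartheta)T-\frac{2B_N\log N}{\vartheta}.
\]
By the Borel-Cantelli lemma this holds almost surely for large $N$. The first
bound in \eqref{KH} gives $N\mu_N(H)\le(T+CN)/r_1$, so \eqref{balance} yields
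\[
N\varrho_N(H)\ge\vartheta T-CN-Cy^q\log N .
\]
On $\nE$ we have $T\ge c_1Ny^{q-\alpha}$. This dominates $N$ because $q>\alpha$,
and it dominates $y^q\log N$ because $Ny^{-\alpha}=N^{\alpha\eta}$. The pool has
at most $N+1$ cells, so one of them satisfies $|X_k|^q\ge y^{q-\alpha}/C$. The
exponent $(1/\alpha-\eta)(1-\alpha/q)$ tends to $\chi$ as $\eta\downarrow0$ and
$q\uparrow\kappa$, which proves \eqref{poolmax}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:heavy}, third step]
For the design that follows the largest cell, \eqref{poolmax} gives
$|x_t|\ge t^{\chi-o(1)}$. Together with \eqref{heavyup}, this shows that
$L_N=\mu_N(x^2)^{1/2}$ equals $N^{\chi+o(1)}$, which is the announced equality.

Let $m_N$ and $d_N^2$ be the mean and variance of $x$ under $\mu_N$. If $t\ge2$
and $j=i_t$, the mother of $k_t$ is some $k_{t'}$ with $t'<t$, and
\[
(1-b_j)m_N=-(x_t-m_N)+b_j(x_{t'}-m_N)+a_j+\eps_{k_t}.
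\]
Each $t'$ occurs at most twice, and
$\sum_{2\le t\le N}\eps_{k_t}^2\le\sum_{t\le N}e_t^2=O(N)$. Squaring and summing
gives $|m_N|=O(d_N+1)$. As $L_N^2=m_N^2+d_N^2\to\infty$, the ratio $d_N/L_N$ is
eventually bounded away from zero. Set
$\bs D_N=\mathrm I_2\otimes\mathrm{diag}(1,1/L_N)$. By \eqref{Jlow}, the smallest
eigenvalue of $\bs D_N\bJ(\mu_N)\bs D_N$ is eventually bounded away from zero.

The entries of \eqref{SminusJ} involving $1$, $x_t$ and $x_t^2$ are martingales
whose increasing processes are $O(N)$, $O(NL_N^2)$ and $O(NL_N^2(e_N^*)^2)$. Here
$e_N^*=O(N^{1/\alpha'})$ with $\alpha'>2$. Hence \eqref{slln} gives
$\bs D_N(\bS_N-N\bJ(\mu_N))\bs D_N=o(N)$, and likewise
$\bs D_N\bM_N=O(\sqrt N\log N)$. Therefore
\[
\bs D_N^{-1}(\hth_N-\bth)=(\bs D_N\bS_N\bs D_N)^{-1}\bs D_N\bM_N=O\Big(\frac{\log N}{\sqrt N}\Big).
\]
The second and fourth coordinates give \eqref{heavyrate}.
\end{proof}

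\appendix

\section{Continuity of the index}\label{app:cont}

\begin{Lemma}\label{lem:cont}
Assume \emph{(HN)}, \emph{(HO)} and \emph{(HW)}. If $\bth_n\to\bth$ in $\Theta$,
then $g_{\bth_n}\to g_{\bth}$ locally uniformly.
\end{Lemma}

\begin{proof}
It is enough to extract from any subsequence a further subsequence converging to
$g_{\bth}$. Let $\mu_n^*$ be the minimizer for $\bth_n$. By Lemma~\ref{lem:D}, we
may assume that $\mu_n^*\to\mu\in\cD$ and $\bJ(\mu_n^*)\to\bJ(\mu)$. Then
$f_{\mu_n^*}\to f_\mu$ and $\Phi(\mu_n^*)\to\Phi(\mu)$.

By Proposition~\ref{prop:exist}, the convex functions $g_{\bth_n}^+$ are bounded
by $AV$ for large $n$. We may thus assume that they converge locally uniformly to
a convex function $h\le AV$. Dominated convergence, based on \eqref{lyap0}, gives
$K_{\bth_n}g_{\bth_n}^+\to Kh$ pointwise. By \eqref{bellman}, $g_{\bth_n}$
converges pointwise to $g'=f_\mu-\Phi(\mu)+Kh$, and the convergence is locally
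uniform by convexity. It follows that $h=(g')^+$, so $g'$ is a solution at $\mu$.
Lemma~\ref{lem:verif} and Theorem~\ref{th:opt} give $\mu=\mu^*$ and
$g'=g_{\bth}$.
\end{proof}

\section{Gain in the symmetric case}\label{app:sym}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
Here $\bO_0=\bO_1$, so $\bJ(\mu)=\bO_0\otimes\int\bx\bx^\top d\mu$ and
$\Phi(\mu)$ is a constant divided by $\mathrm{Var}_\mu(x)$. Let $Q$ be the
transition kernel of $x\mapsto a+bx+\eps$, where $\eps\sim\cN(0,\sigma^2)$. By
Lemma~\ref{lem:D}(i), the first marginal of an element of $\cD$ is a probability
$\mu$ on $\R$ with moments of all orders and $\mu\le\pi\,\mu Q$. Conversely, such
a $\mu$ is the marginal of $\mu(dx)\,p_{0j}/\pi\in\cD$. The marginal of $\nu$ is
$\cN(m,\sigma^2/\eta)$, where $\eta=1-b^2$. Hence
\begin{equation}\label{gain}
G=\frac{\eta}{\sigma^2}\max\mathrm{Var}_\mu(x),
\end{equation}
the maximum being over these probabilities $\mu$.

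Neither $f_{\mu^*}$ nor $Kg^+$ depends on the type, so $I_0=I_1$. The reflection
about $m$ preserves $\cD$ and $\Phi$. By uniqueness it preserves $\mu^*$, so
$I_0$ is centered at $m$ and $|x-m|$ is an index. If $b=0$, \eqref{critical} says
that the marginal of $\mu^*$ is $\pi\,\cN(m,\sigma^2)$ restricted to the
complement of $I_0$. This gives the formula for $G$.

For the behavior as $|b|\to1$ we may take $m=0$. If $Y$ is independent of $\eps$
and $q\ge2$, then
\[
\|Y+\eps\|_q^2\le\|Y\|_q^2+(q-1)\sigma^2 .
\]
Indeed, for an independent Brownian motion $(B_t)$, It\^o's formula and
H\"older's inequality show that the derivative of $t\mapsto\|Y+B_t\|_q^2$ is at
most $q-1$. If $X$ has law $\mu\le\pi\,\mu Q$, we obtain
\[
\|X\|_q^2\le\pi^{2/q}\big(b^2\|X\|_q^2+q\sigma^2\big).
\]
Take $q=4\log\pi/\eta$, which exceeds $2$ for small $\eta$. Then
$\pi^{-2/q}-b^2=e^{-\eta/2}-1+\eta\ge\eta/2$, and so
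\[
\mathrm{Var}_\mu(x)\le\|X\|_q^2\le\frac{8\sigma^2\log\pi}{\eta^2}.
\]

For the lower bound, set $s^2=\sigma^2/\sqrt\eta$ and
$\tilde s^2=b^2s^2+\sigma^2=s^2+\sigma^2(1-\sqrt\eta)$. Let $\mu$ be the equal
mixture of $\cN(\pm y,s^2)$. Then $\mu Q$ is the equal mixture of
$\cN(\pm|b|y,\tilde s^2)$. The density of $\cN(y,s^2)$ with respect to
$\cN(|b|y,\tilde s^2)$ has maximum
\[
\frac{\tilde s}{s}\exp\Big(\frac{(1-|b|)^2y^2}{2\sigma^2(1-\sqrt\eta)}\Big).
\]
As $\tilde s/s\to1$, for small $\eta$ we can choose $y$ so that this maximum
equals $\pi$. Then $\mu\le\pi\,\mu Q$, and
\[
\mathrm{Var}_\mu(x)\ge y^2\sim\frac{2\sigma^2\log\pi}{(1-|b|)^2}
\sim\frac{8\sigma^2\log\pi}{\eta^2}.
\]
The two bounds and \eqref{gain} complete the proof.
\end{proof}

\end{document}
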